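# Exactly Unbiased Missing-Mass Estimation with Two Optional Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the missing mass, the total probability of the symbols absent from a sample. On three or more symbols it has no unbiased estimator at any fixed sample size. We ask whether the stopping rule alone can remove the bias, and how much freedom in the sample size this requires. We construct a rule that stops after $N-1$, $N$, or $N+1$ draws, together with a $[0,1]$-valued estimator that is exactly unbiased for the missing mass of the entire stopped sample, for every distribution on every alphabet. The estimator is always within $5/N$ of the Good–Turing estimator, and its worst-case mean-squared error (MSE) has the minimax constant $0.608\ldots$. For large $N$, two consecutive sample sizes are not enough. More generally, a nonnegative unbiased estimator of the order-$k$ missing mass requires exactly $2k$ optional draws on every alphabet with at least three symbols. In contrast, estimating two orders without bias requires a number of optional draws proportional to the alphabet size, and no bounded rule admits a Lehmann missing-mass unbiased estimator.

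## I. Introduction

With a budget of about $N$ draws from an unknown population, can one report without bias the probability of everything that has not been seen? Cohen, Routtenberg, and Tong [1] base their non-Bayesian theory of the missing mass on its bias. They define a missing-mass bias vector, derive the associated Lehmann unbiasedness, and compare estimators by the sum of the entries of this vector, the total bias. They also point out that unbiasedness is unavailable in finite samples unless the data are split or extra draws are taken.

Both remedies change the target. Once an extra draw has been examined, its symbol is no longer missing, so the resulting estimator is unbiased for the missing mass of only part of the data. Here every draw counts as seen, and the only freedom is in deciding when to stop.

### A. Summary of results

A sampling plan has *window* $w$ if its sample size always lies between $N$ and $N+w$. We first show that Lehmann unbiasedness is impossible unless the plan waits for all symbols but one (Theorem 1).

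The total bias behaves differently. For the order-$k$ missing mass and large $N$, the smallest window admitting a nonnegative unbiased estimator is $2k$, whether the alphabet has three symbols or infinitely many (Theorem 2). If negative estimates are allowed, the smallest window on an infinite alphabet is $k$ (Theorem 3). Two different orders on $M$ symbols require a window of at least $M-2$ (Theorem 4). Finally, for the ordinary missing mass, we attain the optimal window with no first-order loss in worst-case MSE (Theorem 5 and Corollary 1).

### B. Related works

The Good–Turing estimator [2] has worst-case bias of order $1/N$, and the absence of unbiased fixed-size estimators is classical [3], [4]. Lo [4] and Juang and Lo [5] reduce the bias. Lee and Böhme [6] bring it down to $\sum_m\theta_m^{N+1}$ with an estimator that can be negative. Lemma 1 below shows that nonnegative fixed-size estimators cannot improve on the order $N^{-2}$ in the worst case.

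Exact unbiasedness has been obtained with extra draws that are excluded from the target [7]–[10]. It also holds for the normalized singleton count under Poisson sampling (see [11]), where the sample size is unbounded and fluctuates by $\sqrt N$. The worst-case MSE of Good–Turing was found in [12] and proved minimax to first order by Yi and You [13]. Higher-order missing masses are studied in [14].

We use the polynomial description of sampling plans from sequential binomial estimation [15], [16]. In that theory the target is a fixed function of the parameter, whereas ours changes with the plan. To our knowledge, no earlier work gives an unbiased estimator of the missing mass of the whole sample with a bound on the sample size that is independent of the alphabet.

### C. Organization and notation

Section II presents the model and two obstructions. Section III determines the minimal windows. Section IV gives the estimator that is close to Good–Turing, Section V works out an example, and Section VI concludes. The longer proofs are in the appendices.

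For a count vector $c$, write $|c|=\sum_m c_m$ and $\theta^c=\prod_m\theta_m^{c_m}$. The $m$th unit vector is $e_m$, and $\mathbb 1\{\cdot\}$ is an indicator. A *form* is a homogeneous polynomial, and $\sigma$ denotes the form $\sum_m\theta_m$.

## II. Missing-Mass Estimation Under a Sampling Plan

### A. Model

Let $x_1,x_2,\ldots$ be i.i.d. with an unknown probability mass function (pmf) $\theta$ on $M$ symbols, where $2\le M\le\infty$. Let $G_0(\mathbf x^n)$ be the set of symbols absent from $\mathbf x^n=(x_1,\ldots,x_n)$.

A *sampling plan* is a possibly randomized stopping time $\tau\ge1$. Its rule does not depend on $\theta$, and it is almost surely finite when all $\theta_m>0$. The plan stops with count vector $c$ with probability $K(c)\theta^c$, where $0\le K(c)\le |c|!/\prod_m c_m!$. We call $c$ *terminal* if $K(c)>0$.

The terminal count vector is sufficient. Hence every estimator $\hat q$ based on $\mathbf x^\tau$ satisfies

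$$
\mathrm E_\theta[\hat q]=\sum_cK(c)f(c)\theta^c, \tag{1}
$$

where $f(c)$ is its conditional mean given $c$.

### B. Lehmann unbiasedness

For finite $M$, the cost and the bias vector of [1] become

$$
C(\hat\theta,\theta)=\sum_{m\in G_0(\mathbf x^\tau)}(\hat\theta_m-\theta_m)^2,\qquad
\beta_m(\theta)=\mathrm E_\theta\big[(\hat\theta_m-\theta_m)\mathbb 1\{m\in G_0(\mathbf x^\tau)\}\big]. \tag{2}
$$

The convex function $\eta\mapsto\mathrm E_\theta[C(\hat\theta,\eta)]$ has gradient $-2\beta(\theta)$ at $\eta=\theta$. Thus, as in [1, Lemma 1], uniform Lehmann unbiasedness means that $\beta_1(\theta)=\cdots=\beta_M(\theta)$ for every strictly positive pmf. The common value need not be zero.

**Theorem 1.** *Let $3\le M<\infty$. If a plan admits a pmf-valued, uniformly Lehmann-unbiased estimator, then it never stops with two or more symbols unseen. In particular, it is unbounded.*

*Proof:* See Appendix A. ∎

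The number two is sharp. Consider the plan that stops after $M-1$ draws if they are distinct, and otherwise waits for all the symbols. The empirical pmf then has $\beta_m=-(M-1)!\prod_l\theta_l$ for every $m$.

### C. Total bias

For an integer $k\ge1$, the *order-$k$ missing mass* is

$$
q_k(\mathbf x^n)=\sum_{m\in G_0(\mathbf x^n)}\theta_m^k .
$$

The ordinary missing mass is $p_0=q_1$, and $q_2$ is the cost (2) of the empirical pmf.

**Definition 1.** Under a bounded plan, $\hat q$ is *unbiased for $q_k$* if $\mathrm E_\theta[\hat q]=\mathrm E_\theta[q_k(\mathbf x^\tau)]$ for every pmf $\theta$.

Pmfs with zero entries are included. For finite $M$ this is automatic by continuity. For $k=1$ and $\hat q=\sum_{m\in G_0}\hat\theta_m$, the definition says that the total bias $\sum_m\beta_m$ vanishes.

We will use the following *leading-form principle*. If a polynomial agrees on the simplex with one of lower degree, their difference is a multiple of $\sigma-1$. Its highest-degree form therefore vanishes on the hyperplane $\sigma=0$.

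**Lemma 1.** *(a) If $M\ge3$ and $\tau$ is bounded and independent of the data, then $p_0$ has no unbiased estimator. (b) If $\tau=N\ge7$, every nonnegative estimator of $p_0$ has absolute bias at least $1/(11N^2)$ at some pmf.*

*Proof:* (a) Restrict to three symbols, and let $n$ be the largest value of $\tau$. The leading form of $\mathrm E_\theta[p_0]$ is a positive multiple of $\sum_m\theta_m(\sigma-\theta_m)^n$, while (1) has degree at most $n$. At $(1,1,-2)$ this sum equals $2(-1)^n-2^{n+1}\ne0$.

(b) Take $\theta=(1,t)/(1+t)$. The function $(1+t)^N\mathrm E_\theta[\hat q]$ is convex in $t\ge0$, while $(1+t)^N\mathrm E_\theta[p_0]=(t+t^N)/(1+t)$. The second difference of the latter at $t=0,1/N,2/N$ is at most

$$
-\frac{2}{(N+1)(N+2)}+\Big(\frac2N\Big)^N\le-\frac{1.35}{N^2}.
$$

A uniform bound $\epsilon$ on the absolute bias must therefore satisfy $(1+2e+e^2)\epsilon\ge1.35/N^2$. ∎

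A bounded plan that removes the bias must thus depend on the data.

## III. The Minimal Window

In this section, window $w$ means $N\le\tau\le N+w$.

### A. Nonnegative estimators

**Theorem 2.** *For every $k\ge1$ there is an $N_0(k)$ such that, for $N\ge N_0(k)$ and $2\le M\le\infty$, the smallest window admitting a nonnegative unbiased estimator of $q_k$ is*

$$
k\min\{M-1,\,2\}.
$$

*Window $2k$ is attained on all alphabets by a single nonrandomized plan and a $\{0,1\}$-valued estimator. Both depend only on which draws are equal.*

*Proof:* Appendix B gives the construction, and Appendix C gives the lower bounds. The upper bound for $M=2$ is part of Theorem 4. ∎

The difficulty is that an optional draw lowers the target and so creates a new bias, of still higher degree in $\theta$. The construction balances the events on which sampling continues so that these new terms telescope.

### B. Signed estimators

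**Theorem 3.** *For $M=\infty$ and $N\ge N_0(k)$, the smallest window admitting a real-valued unbiased estimator of $q_k$ is $k$.*

*Proof:* See Appendix D. ∎

On an infinite alphabet, nonnegativity therefore exactly doubles the required window.

### C. Two orders at once

**Theorem 4.** *Let $M<\infty$ and $1\le j<k$. A plan that admits real-valued unbiased estimators of both $q_j$ and $q_k$ has window at least $M-2$.*

*Conversely, for any $k\ge1$ and $N>k$, some plan with window $k(M-1)$ admits nonnegative unbiased estimators of $q_1,\ldots,q_k$. For $k=2$, this plan also admits an unbiased estimator of the cost (2) of any given $\hat\theta$.*

*Proof:* Relabeling the symbols uniformly at random before running a plan preserves its window and unbiasedness. We may therefore assume that $K$ is symmetric.

Restrict to the first $s\ge3$ symbols. Let $n_s$ be the largest size of a terminal count supported on them, and let $P=\sum_{|c|=n_s}K(c)\theta^c$. By the leading-form principle, $\sum_{m\le s}\theta_m^iP|_{\theta_m=0}$ vanishes on $\sigma=0$ for $i=j,k$. At the point $(1,\ldots,1,1-s)$, symmetry gives

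$$
(s-1)P(0,1,\ldots,1,1-s)+(1-s)^iP(1,\ldots,1,0)=0,\qquad i=j,k.
$$

Subtraction yields $P(1,\ldots,1,0)=0$. Since $P$ has nonnegative coefficients, $n_s>n_{s-1}$. Hence $n_M-n_2\ge M-2$.

For the converse, stop when the counts first satisfy $\sum_m\max\{c_m-k,0\}=N-k$. Then

$$
\tau=N-k+\sum_m\min\{c_m,k\}\in[N,\,N+k(M-1)].
$$

Every $c$ satisfying the stopping equation is terminal. So if $c$ is terminal, $c_m=0$, and $0\le i\le k$, then $c+ie_m$ is terminal. The expectation of each target in the statement is therefore a linear combination of terminal monomials, with nonnegative coefficients for $q_1,\ldots,q_k$. Dividing the coefficient of $\theta^c$ by $K(c)$ gives the estimator. ∎

In particular, no bounded plan serves two orders on an infinite alphabet. For $k=1$, the plan in this proof is the classical rule of sampling until a prescribed number of repeats [17].

## IV. An Unbiased Good–Turing-Type Estimator

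The $\{0,1\}$-valued estimator of Theorem 2 has large variance. We now give an accurate estimator of $p_0$, with the window centered at $N\ge6$.

Let $a,b,d$ be the numbers of symbols seen exactly once, twice, and three times in the current sample. For a function $u$ of the counts of $n-1$ draws, define its leave-one-out average on $n$ draws by

$$
\bar u(c)=\frac1n\sum_{m:\,c_m>0}c_m\,u(c-e_m).
$$

Put $\gamma=2/(N(N-2))$. On samples of size $N$, define $r$ and $h$ as follows.

| | $a=0$ | $a=1$ | $a\ge2$ |
|---|---|---|---|
| $r$ | $2b/N$ | $(N-1)/N$ | $1$ |
| $h/\gamma$ | $2b(b-1)$ | $(N-3)b+6d$ | $(N-2)b+6d$ |

On samples of sizes $N$ and $N+1$, respectively, define

$$
v=\min\Big\{\frac aN,\ \frac{h\max\{a,2\}}{N-2}\Big\},\qquad
g=\frac{\gamma\,b(N+2b-4)}{N+1}\,\mathbb 1\{a\ge1\}.
$$

**Algorithm 1** (unbiased missing-mass estimation)

1. Take $N-1$ draws. If $a=0$, stop and return $\hat p_0=0$.
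2. Take the $N$th draw. With probability $1-h/r$, stop and return $\hat p_0=(a/N-v)/(r-h)$.
3. Otherwise, take one last draw and return $\hat p_0=(\bar v-g)/\bar h$.

The algorithm does not use $M$.

**Theorem 5.** *For $N\ge6$, Algorithm 1 is well defined, and $\mathrm E_\theta[\hat p_0]=\mathrm E_\theta[p_0(\mathbf x^\tau)]$ for every pmf on a finite or countable alphabet. On every stopped sample,*

$$
0\le\hat p_0\le1,\qquad \Big|\hat p_0-\frac a\tau\Big|\le\frac5N .
$$

*Proof:* See Appendix E. ∎

For the MSE we use the following result of [12] and [13, Theorem 2.1]. At fixed sample size $n$ with $M=\infty$, both the minimax MSE for $p_0$ and the worst-case MSE of $a/n$ equal $(\kappa+o(1))/n$, where $\kappa=\max_{t>0}\{(1+t)e^{-t}-e^{-2t}\}=0.608\ldots$.

**Corollary 1.** *At every pmf, the root MSE of Algorithm 1 is within $10/N$ of that of Good–Turing with $N$ draws. For $M=\infty$, its worst-case MSE is $(\kappa+o(1))/N$. No estimator, biased or not, has a smaller leading constant under any plan with $|\tau-N|\le1$.*

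*Proof:* One draw changes $a/n$ by at most $2/(n+1)$. Also,

$$
\mathrm E_\theta\big[(p_0(\mathbf x^n)-p_0(\mathbf x^{n+1}))^2\big]=\sum_m\theta_m^3(1-\theta_m)^n\le n^{-2}.
$$

By the triangle inequality in $L^2$, the root MSEs differ by at most $5/N+2/N+2/(N-1)\le10/N$. Any competing estimator is also a possibly randomized estimator of $p_0(\mathbf x^{N+1})$ from $\mathbf x^{N+1}$, with root MSE larger by at most $2/(N-1)$. The cited result completes the proof. ∎

## V. Example

For $M=3$ and $N=6$, Algorithm 1 has the following terminal counts, up to permutation.

| $c$ | 500 | 320 | 510 | 420 | 411 | 321 | 421 | 331 | 322 |
|---|---|---|---|---|---|---|---|---|---|
| $K(c)$ | 1 | 10 | 5 | 5 | 30 | 5 | 45 | 90 | 180 |
| $\hat p_0$ | 0 | 0 | 1/5 | 0 | 1/3 | 0 | 1/9 | 2/9 | 1/9 |

Let $m_c$ be the sum of the distinct permutations of the monomial $\theta^c$. The table gives

$$
\begin{aligned}
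\mathrm E_\theta[p_0]&=m_{510}+10m_{321}+10m_{511}+5m_{421},\\
\mathrm E_\theta[\hat p_0]&=m_{510}+10m_{411}+5m_{421}+20m_{331}+20m_{322}.
\end{aligned}
$$

These agree on the simplex, because $\sigma m_{411}=m_{511}+m_{421}$ and $\sigma m_{321}=m_{421}+2m_{331}+2m_{322}$.

## VI. Conclusion

Letting the sample size move by one draw in either direction removes the bias of missing-mass estimation exactly. The estimate remains a probability and keeps the minimax MSE constant. For large $N$ and at least three symbols this window is the smallest possible, and for order $k$ the smallest is $2k$. No window of constant size achieves Lehmann unbiasedness, or unbiasedness for two orders on all alphabets.

We have not optimized $N_0(k)$. It also remains open whether window $2k$ is compatible with a first-order minimax MSE when $k\ge2$.

## Appendix A: Proof of Theorem 1

By sufficiency we may take $\hat\theta$ to be a function of $c$. Then

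$$
\beta_m(\theta)=\sum_{c:\,c_m=0}K(c)\big(\hat\theta_m(c)-\theta_m\big)\theta^c .
$$

The terms with $|c|=n$ have total absolute value at most $(1-\theta_m)^n$. The series is therefore continuous on the part of the closed simplex where $\theta_m>0$.

Now let $\theta$ approach, from the interior, a point $\theta^*$ with $\theta_m^*=0$. The subtracted part of the series is at most $\theta_m$, so Fatou's lemma gives

$$
\liminf\beta_m(\theta)\ge\sum_{c:\,c_m=0}K(c)\hat\theta_m(c)(\theta^*)^c\ge0. \tag{3}
$$

Suppose the plan can stop with two symbols unseen. Then there is an inclusion-minimal support $S$ of a terminal count that omits two symbols $i$ and $j$.

Let $\theta^*$ be uniform on $S$, and take $l\in S$. Minimality gives $\beta_l(\theta^*)=0$. Since $\beta_i=\beta_l$ in the interior, (3) forces $\hat\theta_i(c)=0$ for every terminal $c$ with support $S$.

Next let $\theta^*$ be uniform on $S\cup\{i\}$. Then

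$$
\beta_i(\theta^*)=-\theta_i^*\sum_{\operatorname{supp}c=S}K(c)(\theta^*)^c<0,
$$

whereas $\liminf\beta_j\ge0$ by (3). This contradicts $\beta_i=\beta_j$. Finally, a bounded plan must stop on a constant sequence, which leaves $M-1\ge2$ symbols unseen. ∎

## Appendix B: The Construction in Theorem 2

### A. Three identities

Given $\mathbf x^t$, the next draw lowers $q_k$ by $q_{k+1}(\mathbf x^t)$ on average. For a bounded plan with $\tau\ge N$, this gives

$$
\mathrm E_\theta[q_k(\mathbf x^\tau)]=\mathrm E_\theta[q_k(\mathbf x^N)]-\sum_{t\ge N}\mathrm E_\theta\big[\mathbb 1\{\tau>t\}\,q_{k+1}(\mathbf x^t)\big]. \tag{4}
$$

A *block* of $\mathbf x^n$ is the set of all positions occupied by one observed symbol. Let $[\lambda]_n=[\lambda_1,\ldots,\lambda_l]_n$ be the probability that prescribed disjoint sets of these sizes are all blocks of $\mathbf x^n$. By exchangeability it depends only on the sizes. The last draw either joins one of these blocks or joins none, so

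$$
[\lambda]_{n}=[\lambda]_{n+1}+\sum_i[\lambda+e_i]_{n+1}. \tag{5}
$$

This is a version of the addition rule for exchangeable partitions [18]. Its one-block case is the recursion used in [6].

Given $\mathbf x^t$, the probability that the next $j$ draws form a new block is $q_j(\mathbf x^t)$. Hence, if $\mathcal E$ is the event defining $[\lambda]_t$,

$$
\mathrm E_\theta[\mathbb 1\{\mathcal E\}\,q_j(\mathbf x^t)]=[\lambda,j]_{t+j}. \tag{6}
$$

### B. The plan

Let $B=\{1,\ldots,k\}$. For large $N$, choose distinct $(k+1)$-subsets $I_1,\ldots,I_{k^2}$ and distinct $(k+2)$-subsets $J_1,\ldots,J_{2k^2}$ of $\{k+1,\ldots,N\}$, all containing $k+1$.

Take $N$ draws. For $N\le t<N+k$, continue if and only if $B$ is a block of $\mathbf x^t$. For $t=N+k+i$ with $0\le i<k$, continue if and only if one of the following pairs consists of blocks of $\mathbf x^t$:

- (a) $B$ and $I_l$, for some $l\le k$;
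- (b) $B\cup\{N+k\}$ and $I_l$, for some $l\le k(k-i)$;
- (c) $B$ and $J_l$, for some $l\le2k(k-i)$.

Stop at $N+2k$ in any case. At each time the listed events are disjoint, and each implies the continuation conditions at all earlier times. Their union is thus $\{\tau>t\}$.

Put $T_n=[k,k+1,k+1]_n$. By (5),

$$
[k+1,k+1,k+1]_{n+1}+2[k,k+1,k+2]_{n+1}=T_n-T_{n+1}.
$$

By (6), with $n=N+2k+i$, the term of (4) at $t=N+k+i$ is therefore

$$
kT_{n+1}+k(k-i)(T_n-T_{n+1})=k\big((k-i)T_n-(k-i-1)T_{n+1}\big).
$$

These terms telescope to $k^2T_{N+2k}$. Consequently,

$$
\mathrm E_\theta[q_k(\mathbf x^\tau)]=[k]_{N+k}-\sum_{i=1}^k[k,k+1]_{N+k+i}-k^2T_{N+2k}. \tag{7}
$$

### C. The estimator

Choose distinct $k$-subsets $D_1,\ldots,D_{k^2}$ of $\{1,\ldots,N\}\setminus(B\cup I_k)$ with a common element. Define the following events:

- $\mathcal E_0$: $B$ is a block of $\mathbf x^{N+k}$.
- $\mathcal E_i$, for $1\le i\le k$: $B$ and $I_i$ are blocks of $\mathbf x^{N+k+i}$.
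- $\mathcal F_l$, for $1\le l\le k^2$: $B\cup\{N+2k\}$, $I_k$, and $D_l$ are blocks of $\mathbf x^{N+2k}$.

Each event forces the plan to reach the time to which it refers, so its indicator is a function of $\mathbf x^\tau$. The events $\mathcal E_1,\ldots,\mathcal E_k,\mathcal F_1,\ldots,\mathcal F_{k^2}$ are disjoint subsets of $\mathcal E_0$. Hence

$$
\hat q=\mathbb 1\{\mathcal E_0\}-\sum_{i=1}^k\mathbb 1\{\mathcal E_i\}-\sum_{l=1}^{k^2}\mathbb 1\{\mathcal F_l\}
$$

takes values in $\{0,1\}$, and its mean is (7). ∎

## Appendix C: The Lower Bounds in Theorem 2

Suppose that $N\le\tau\le N+w$ and that $f\ge0$ in (1) is unbiased for $q_k$. We first find a particular terminal count of size at least $N+k$. We then show that, on three symbols, window $2k-1$ excludes it.

### A. A terminal count that must occur

Take $\theta=(1-y,y,0,\ldots)$ and $N\ge k+2$. Symbol 2 is unseen with probability between $(1-y)^{N+w}$ and $(1-y)^N$. Symbol 1 is unseen with probability at most $y^N$. Thus, as $y\to0$,

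$$
\mathrm E_\theta[q_k]=y^k(1+O(y)),\qquad \mathrm E_\theta[q_k]\le y^k(1-y)^N+y^N .
$$

All terms of (1) are nonnegative. Among counts on these two symbols, it follows that $K(c)f(c)=0$ for $c_2<k$, and that

$$
\sum_{c_2=k}K(c)f(c)=1,\qquad\sum_{c_2=k}K(c)f(c)(1-y)^{c_1}\le(1-y)^N+y^{N-k}.
$$

If every contributing $c_1$ were below $N$, we would obtain $y(1-y)^{N-1}\le y^{N-k}$, which is false for small $y$. Therefore

$$
\text{some count }(c_1,k,0,\ldots)\text{ with }c_1\ge N\text{ is terminal.} \tag{8}
$$

This proves $w\ge k$, the lower bound for $M=2$.

### B. Polynomial formulation

Let $M\ge3$, and suppose that window $w=2k-1$ suffices. This includes all smaller windows. Restrict to three symbols and put

$$
K_j=\sum_{|c|=N+j}K(c)\theta^c,\qquad F=\sum_c\sigma^{N+w-|c|}K(c)f(c)\theta^c,\qquad AP=\sum_{m=1}^3\theta_m^k\,P|_{\theta_m=0}.
$$

The forms $K_j$ and $F$ have nonnegative coefficients. Homogenizing the unbiasedness equation gives the polynomial identity

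$$
\sigma^kF=\sum_{j=0}^w\sigma^{w-j}AK_j. \tag{9}
$$

Call a number *small* if it is bounded by a constant depending only on $k$. The constant may increase from line to line, and $N_0(k)$ is chosen at the end. Call a form *thin* if, in each of its monomials, all exponents but one are small.

For large $N$, a thin form of degree at least $N$ splits uniquely as $P=P^{(1)}+P^{(2)}+P^{(3)}$, according to the variable with the large exponent. This splitting commutes with multiplication by forms of small degree.

Let $\mathcal V$ be the class of forms in which every monomial has a small exponent of $\theta_3$, and also a small exponent of $\theta_1$ or $\theta_2$. Put $s=\theta_1+\theta_2$. The substitution $\theta_3=\sigma-s$ and its inverse show that

$$
R\in\mathcal V\iff R=\sum_{i\text{ small}}\sigma^iR_i(\theta_1,\theta_2)\ \text{ with every }R_i\text{ thin}. \tag{10}
$$

Every monomial on the right of (9) has some exponent at most $k+w$. The same holds for $F$, because there is no cancellation in $\sigma^kF$. For any form $G$ with this property, let $G^*$ collect the terms whose $\theta_3$-exponent is at most $k+w$. Each monomial of $G-G^*$ then has a small exponent of $\theta_1$ or $\theta_2$.

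### C. For $j\ge k$, the form $K_j$ is thin on each edge

Consider

$$
R=\sigma^kF^*-\theta_3^k\sum_{j=0}^w\sigma^{w-j}K_j(\theta_1,\theta_2,0).
$$

Its degree in $\theta_3$ is small. By (9), it equals $-\sigma^k(F-F^*)$ plus the terms with $m=1,2$ on the right of (9). Hence $R\in\mathcal V$. For $i<k$, its coefficient of $\sigma^i$ in (10) is

$$
R_i=-\sum_{l=0}^i\binom kl(-s)^{k-l}K_{w-i+l}(\theta_1,\theta_2,0).
$$

We use induction on $i$. The terms with $l\ge1$ are thin by the induction hypothesis, so $s^kK_{w-i}(\theta_1,\theta_2,0)$ is thin. Since the coefficients are nonnegative, so is $K_{w-i}(\theta_1,\theta_2,0)$. The same argument applies to the other two edges. Thus $K_j|_{\theta_m=0}$ is thin for all $j\ge k$ and all $m$.

### D. Separating the three vertices

It follows that $P=\sum_{j\ge k}\sigma^{w-j}AK_j$ is thin. By (9),

$$
P=\sigma^kG,\qquad G=F-\sum_{j<k}\sigma^{k-1-j}AK_j .
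$$

Every monomial of $G$ has some exponent at most $k+w$. The identity $\sigma^kG^*=P-\sigma^k(G-G^*)$ shows that $\sigma^kG^*\in\mathcal V$, and (10) then gives $G^*\in\mathcal V$. Repeating this with the variables permuted shows that $G$ is thin. Hence $P^{(1)}=\sigma^kG^{(1)}$.

For $j\ge k$, put $U_j=K_j(\theta_1,\theta_2,0)^{(1)}$ and $V_j=K_j(\theta_1,0,\theta_3)^{(1)}$. We have proved that

$$
\sigma^k\ \text{ divides }\ \sum_{j\ge k}\sigma^{w-j}\big(\theta_3^kU_j(\theta_1,\theta_2)+\theta_2^kV_j(\theta_1,\theta_3)\big). \tag{11}
$$

The event $\{\tau\ge N+k\}$ is decided after $N+k-1$ draws. Its probability is therefore a form $H$ of that degree with nonnegative coefficients, and

$$
\sum_{j\ge k}\sigma^{w-j}K_j=\sigma^kH .
$$

On $\theta_2=0$ the left side is thin, so by nonnegativity $H$ is thin there too. Taking the part with a large exponent of $\theta_1$ shows that

$$
(\theta_1+\theta_3)^k\ \text{ divides }\ \sum_{j\ge k}(\theta_1+\theta_3)^{w-j}V_j(\theta_1,\theta_3). \tag{12}
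$$

### E. The contradiction

Substitute $\theta=(1,y,\sigma-1-y)$, with $y$ and $\sigma$ as independent variables. Work modulo the ideal generated by $\sigma^k$ and $y^{k+1}$.

The terms involving $V_j$ in (11) reduce to $y^k\sum_{j\ge k}\sigma^{w-j}V_j(1,\sigma-1)$, which is zero by (12). The factor $(\sigma-1-y)^k$ is invertible, since its constant term is nonzero. Therefore

$$
\sum_{j=k}^{2k-1}\sigma^{2k-1-j}U_j(1,y)\equiv0 .
$$

The powers of $\sigma$ here are distinct and less than $k$. So $y^{k+1}$ divides $U_j(1,y)$ for every $j\ge k$. No count $(c_1,k,0)$ with $c_1\ge N$ is then terminal, which contradicts (8). ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* We use the sets of Appendix B. At time $N+i$, for $0\le i<k$, continue if and only if one of $I_1,J_1,\ldots,J_{2(k-i)}$ is a block. Stop at $N+k$ in any case.

Put $S_n=[k+1,k+1]_n$. By (5) and (6), with $n=N+k+i$, the term of (4) at time $N+i$ is $S_{n+1}+(k-i)(S_n-S_{n+1})$. These terms sum to $kS_{N+k}$. Applying (5) to $[k]_{N+k}$ gives

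$$
\mathrm E_\theta[q_k(\mathbf x^\tau)]=[k]_N-\sum_{i=1}^k[k+1]_{N+i}-kS_{N+k}.
$$

The first bracket is the probability of an event observed by time $N$. Each remaining bracket is also the probability of an observed event, once $I_1$ is taken as one of its prescribed blocks. Replacing the probabilities by indicators gives an unbiased estimator.

*Lower bound.* Give symbol 1 probability $y$, and give $L$ other symbols probability $(1-y)/L$ each. Let $\pi_L$ be the law of $\tau$ at $y=0$. Since at most $N+w$ symbols are seen,

$$
\mathrm E_\theta[q_k(\mathbf x^\tau)]=y^k\sum_{n=N}^{N+w}\pi_L(n)(1-y)^n+L^{1-k}(1-y)^k+O(1/L).
$$

Let $L\to\infty$ along a subsequence on which $\pi_L$ converges. The limit is a polynomial in $y$ of degree at least $N+k$. By (1), it is also a pointwise limit of polynomials of degree at most $N+w$. Hence $w\ge k$. ∎

## Appendix E: Proof of Theorem 5

Write $\mathrm E_n$ for expectation over $n$ draws. Exchangeability gives $\mathrm E_n[\bar u]=\mathrm E_{n-1}[u]$.

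### A. The plan is well defined

The function $r$ is the leave-one-out average of $\mathbb 1\{a\ge1\}$. It is therefore the probability of $\{\tau\ge N\}$ given the counts of $\mathbf x^N$. For $a\ge1$ and $N\ge6$,

$$
h\le\frac{2b+3d}N\le\frac{N-a}N\le r. \tag{13}
$$

For $a=0$, we have $h=2r(b-1)/(N-2)\le r$. Thus $h/r$ is a probability whenever Step 2 is reached. The probability of $\{\tau=N+1\}$ is $h$ given the counts of $\mathbf x^N$, and $\bar h$ given those of $\mathbf x^{N+1}$.

### B. The output lies in $[0,1]$

If $a=0$, then $v=0$. If $a\ge1$, both entries of the minimum defining $v$ are at least $ah/(Nr)$. Hence, for $a\ge1$,

$$
0\le\frac aN-v\le\frac a{Nr}(r-h), \tag{14}
$$

and $a/(Nr)\le1$. This settles Step 2.

Since $h>0$ implies $a\le N-2$, we have $v\le h$, and so $\bar v\le\bar h$. For Step 3 it remains to prove $g\le\bar v$. The definitions give

$$
v\ge\gamma a\min\{b,(N-2)/2\}. \tag{15}
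$$

Take a sample of size $N+1$ with $a,b\ge1$, since otherwise $g=0$. Then $2b\le N$.

Deleting one of the $2b$ draws whose symbol appears twice leaves at least two singletons and $b-1$ doubletons. Each such deletion has $v\ge2\gamma(b-1)$.

Of the other $N+1-2b$ deletions, all but at most one leave a singleton and at least $b$ doubletons. Their values of $v$ sum to at least $\gamma b(N-2b)$. This follows from (15) when $2b\le N-2$, and is trivial when $2b=N$. When $2b=N-1$ we have $a=2$, and the two deletions contribute at least $\gamma(N-2)\ge\gamma b$. Altogether,

$$
(N+1)\bar v\ge\gamma b\,\big(4(b-1)+N-2b\big)=(N+1)g .
$$

### C. Unbiasedness

By Part B, each numerator in the algorithm vanishes wherever its denominator does. Therefore

$$
\mathrm E_\theta[\hat p_0]=\mathrm E_N[a/N-v]+\mathrm E_{N+1}[\bar v-g]=\mathrm E_N[a/N]-\mathrm E_{N+1}[g]. \tag{16}
$$

Apply (4) from time $N-1$, and use $\mathrm E_{N-1}[p_0]=[1]_N=\mathrm E_N[a/N]$. This gives

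$$
\mathrm E_\theta[p_0(\mathbf x^\tau)]=\mathrm E_N[a/N]-\mathrm E_{N-1}[\mathbb 1\{a\ge1\}q_2]-\mathrm E_N[hq_2]. \tag{17}
$$

Since $q_2$ is the probability that the next two draws form a new block, exchangeability gives

$$
\mathrm E_n[u(a,b,d)\,q_2]=\binom{n+2}2^{-1}\mathrm E_{n+2}[b\,u(a,b-1,d)]. \tag{18}
$$

Let $\psi=b(b-1)\mathbb 1\{a\ge1\}$ on samples of size $N+1$. On a sample of size $N+2$ with $a\ge2$,

$$
\begin{aligned}
(N+2)\bar\psi&=(N+2-2b-3d)\,b(b-1)+2b(b-1)(b-2)+3d(b+1)b\\
&=b\big((N-2)(b-1)+6d\big).
\end{aligned}
$$

For $a=1$ this is reduced by $b(b-1)$. For $a=0$ only the term $2b(b-1)(b-2)$ remains. In all three cases,

$$
\gamma(N+2)\bar\psi=b\,h(a,b-1,d).
$$

By (18), the two terms subtracted in (17) therefore sum to

$$
\mathrm E_{N+1}\Big[\frac{2b\,\mathbb 1\{a\ge1\}}{N(N+1)}+\frac{2\gamma\psi}{N+1}\Big]=\mathrm E_{N+1}[g].
$$

Thus (16) and (17) agree.

### D. Distance from Good–Turing

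In Step 1 the output equals $a/\tau$. In Step 2 with $a\le1$, it is within $1/N$ of $a/N$ by Part B. In Step 2 with $a\ge2$, (13) and (14) give

$$
0\le\frac aN-\hat p_0=\frac{v-ha/N}{1-h}\le\frac{N-a}a\cdot\frac{2a}{N(N-2)}\le\frac2N .
$$

In Step 3, a deletion changes $a$ by at most one. Since $ha/N\le v\le h$, the definition of $v$ gives

$$
\frac{a-1}N\le\frac{\bar v}{\bar h}\le\min\Big\{1,\frac{\max\{a+1,2\}}{N-2}\Big\}\le\frac{a+4}{N+1}.
$$

If $g>0$, apply $h\ge\gamma(N-3)b$, valid for $a\ge1$, to the deletions counted in Part B. This yields

$$
(N+1)\bar h\ge\gamma(N-3)\big(2b(b-1)+(N-2b)b\big)=\gamma(N-3)(N-2)b .
$$

Since $2b\le N$, we obtain $0\le g/\bar h\le2/(N-3)\le4/N$. Combining the bounds gives $-5/N\le\hat p_0-a/(N+1)\le4/(N+1)$. ∎
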